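# Limits of Frequency Response Analysis for Stable Reset Control Systems: Identifying Two-Reset Systems Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop describing functions for reset control systems rest on two premises: a sinusoidal input produces a unique periodic steady state, and this steady state has two resets per cycle. This paper shows that checking either premise is PSPACE-hard. The loops used consist of a first-order reset element with full reset, any fixed stable minimum-phase strictly proper plant, and a stable linear controller of unrestricted order. They satisfy the $H_\beta$ stability condition and have arbitrarily small loop gain. First, it is hard to decide whether the response from rest has two or six resets per cycle, even when it is known to converge exponentially to a periodic steady state. Second, it is hard to decide whether all non-Zeno solutions share one periodic steady-state error. Both results follow from a theorem that makes the reset pattern obey any prescribed threshold recurrence. Finally, for general controllers with one reset state and such plants of relative degree at most two, no sequence of computable estimates converges to the long-run peak error of every $H_\beta$-stable loop. This last result uses exactly tuned loops with non-periodic responses.

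## 1. Introduction

This paper asks whether the hypotheses behind the frequency response analysis of reset control systems can be checked efficiently. Reset control goes back to the Clegg integrator [1] and the First-Order Reset Element (FORE) [2]. These are linear filters whose state is set to zero when their input vanishes. Closed-loop stability is usually certified by the $H_\beta$ condition [3].

Performance is usually assessed from responses to sinusoids. Saikumar et al. [4] developed closed-loop higher-order describing functions, Buitenhuis et al. [5] modelled resets as impulses, and Dastjerdi et al. [6] computed periodic responses in the time domain. Zhang, Kaczmarek and HosseinNia [7] split the response into a base-linear part and filtered pulses, and used this to predict the precision of a motion stage. Their method applies to *two-reset systems*, which reset twice per steady-state cycle. They leave the identification of such systems, and the analysis of *multiple-reset systems*, as future work. Zhang and HosseinNia [8] later gave a fast identification test. It assumes that each cycle follows the base-linear response until its first reset, so it omits the effect of earlier resets.

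We show that this memory of earlier resets can carry out arbitrary computations in polynomial space. Hence no exact identification test runs in polynomial time, unless P = PSPACE.

Hardness results are known for the stability of piecewise-linear and saturated systems [9, 10]. In the loops below, stability is certified and the only nonlinearity is one reset state. We borrow several ideas. Threshold networks simulate space-bounded machines [11]. Single threshold recurrences can have very long periods [12], and networks can be folded into one neuron with delays [13]. Counter machines can be encoded by Collatz-type maps [14], also in analytic form [15]. To our knowledge, the resulting lower bounds for the sinusoidal response of stable reset loops are new.

Section 2 states the problems. Sections 3–5 contain the contributions:

1. Theorem 1 realizes any threshold recurrence as the reset pattern of a small-gain FORE loop around a given stable minimum-phase plant. It describes the long-run behaviour of every non-Zeno solution.
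2. For these loops, Theorem 2 shows that identifying a two-reset response from rest is PSPACE-hard. Theorem 3 shows the same for the existence of a frequency response.
3. Theorem 4 allows general controllers with one reset state, and such plants of relative degree at most two. It shows that the precision cannot be computed, even in the limit.

Section 6 concludes. The longer proofs are in the appendices.

## 2. Background and Problem Statement

### 2.1. The Reset Control System

We use the loop of [7]. The error $e=r-y$ drives a reset controller

$$
\mathcal C:\quad
\begin{cases}
\dot x_c=A_Rx_c+B_Re, & e(t)\ne0,\\
x_c(t^+)=\operatorname{diag}(\gamma,I)\,x_c(t), & e(t)=0,\\
v=C_Rx_c+D_Re,
\end{cases}
\tag{1}
$$

which has one reset state, with $\gamma\in(-1,1)$. The output is $y=\mathcal P_\alpha v$, where $\mathcal P_\alpha=\mathcal C_\alpha\mathcal P$ consists of a linear controller and a plant. A *FORE loop* is the special case

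$$
\dot x=-x+e,\qquad x(t^+)=0\ \text{ when } e(t)=0,\qquad v=x. \tag{2}
$$

A plant is *admissible* if it is a nonzero strictly proper transfer function with rational coefficients whose poles and zeros lie in the open left half-plane. The stage model of [7] is admissible and has relative degree two.

The input is $r(t)=\sin\omega t$. A *solution* is defined for all $t\ge0$ and has finitely many resets in each bounded interval. Thus Zeno behaviour is excluded, as in [7]. The *response from rest* starts with all states equal to zero.

### 2.2. Stability and Steady States

Let $A_{cl}$ and $C_{cl}$ be the flow and output matrices of the loop, and let $\mathbf e_1$ select the reset state. The $H_\beta$ condition [3, 7] asks for $p>0$ and $\beta\in\mathbb R$ such that

$$
H_\beta(s)=(p\,\mathbf e_1^T+\beta C_{cl})(sI-A_{cl})^{-1}\mathbf e_1
$$

is strictly positive real. Every loop below satisfies it with $p=1$, $\beta=0$ and $A_{cl}$ Hurwitz.

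A loop *has a frequency response at $\omega$* if there is one $2\pi/\omega$-periodic function $e_{ss}$ such that $e-e_{ss}\to0$ for every solution. Its *precision* is

$$
\mathcal E=\limsup_{t\to\infty}|e(t)|,
$$

evaluated on the response from rest.

### 2.3. Problem Statement

Given the rational coefficients of a loop and a rational frequency $\omega$, we consider three questions.

1. Does the response from rest settle to two resets per cycle?
2. Does the loop have a frequency response at $\omega$?
3. What is its precision?

Distinguishing two classes of loops is *PSPACE-hard* if, for every language in PSPACE, some polynomial-time map sends non-members to the first class and members to the second.

## 3. The Reset Patterns of the Closed-loop FORE System

We start from the pulse decomposition of [5, 7], in a form valid for any reset pattern.

**Lemma 1** (The pulse-based model). Suppose that a FORE loop has a stable base-linear system. Let $g$ be the impulse response of $\mathcal T=\mathcal P_\alpha/(s+1+\mathcal P_\alpha)$, extended by zero to negative times. A solution with reset instants $t_i$ satisfies

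$$
e(t)=r(t)-(g*r)(t)+\sum_{t_i<t}c_i\,g(t-t_i)+f(t),\qquad c_i=x(t_i). \tag{3}
$$

Here $f$ is the free base-linear response. It decays exponentially with its derivatives, and vanishes for the response from rest.

*Proof.* Equation (2) reads $\dot x=-x+e-\sum_ic_i\delta(t-t_i)$ in the sense of distributions. Combine it with $e=r-\mathcal P_\alpha x$ and solve for $e$. ∎

A *threshold recurrence of size $n$* is the rule

$$
\xi_k=\begin{cases}1,&Y_k\ge\Theta,\\0,&Y_k<\Theta,\end{cases}
\qquad Y_k=\sum_{m=1}^nw_m\xi_{k-m}, \tag{4}
$$

where $w_m$ and $\Theta$ are integers with $\sum|w_m|\le n$ and $1\le\Theta\le n$. An initial word $\xi^\circ_1,\dots,\xi^\circ_n\in\{0,1\}$ determines an *orbit*. We divide time into the half-cycles

$$
I_k=\big[(k-\tfrac12)\pi/\omega,\ (k+\tfrac12)\pi/\omega\big).
$$

**Theorem 1** (Realization of threshold recurrences). Fix an admissible plant $\mathcal P$ and a rational $\varepsilon\in(0,1)$. From a recurrence of size $n$ and an initial word, one can compute in time polynomial in $n$ a rational $\omega>0$ and a stable proper $\mathcal C_\alpha$ with rational coefficients. The resulting FORE loop satisfies the $H_\beta$ condition and $\|\mathcal C_\alpha\mathcal P\|_\infty\le\varepsilon$, and has the following properties.

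**(a)** The response from rest is a solution. For every $k\ge1$ it has exactly $1+2\xi_k$ resets in $I_k$, where $\xi$ is the orbit of the initial word. Moreover, $|e(t)|+|\dot e(t)|\ge cn^{-7}$ for all $t$, where $c>0$ depends only on $\mathcal P$ and $\varepsilon$.

**(b)** Every solution has a *pattern*: a binary sequence $\xi$ such that, for all large $k$, (4) holds and $I_k$ contains exactly $1+2\xi_k$ resets.

**(c)** If the patterns of two solutions eventually agree, their errors approach each other exponentially. If a pattern is eventually constant, the error converges exponentially to a $2\pi/\omega$-periodic function.

**(d)** If the error of a solution approaches a $2\pi/\omega$-periodic function, then $\xi_{k+2}=\xi_k$ for all large $k$.

*Proof.* See Appendix A. ∎

**Remark 1.** The first reset in each half-cycle produces a dip that brings the error almost back to zero. Extra resets in earlier half-cycles lower this dip by an amount nearly proportional to $Y_k$. The dip crosses zero, giving two extra resets, exactly when $Y_k\ge\Theta$. A zero crossing responds to arbitrarily small changes, so a small loop gain does not prevent this.

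## 4. The Complexity of Identifying Two-Reset Systems

The next lemma supplies the recurrences to which Theorem 1 is applied.

**Lemma 2** (Hard recurrences). Fix a machine that decides a language in polynomial space. From its input, one can compute in polynomial time two threshold recurrences of polynomial size, each with an initial word, such that:

**(a)** The orbit of the first initial word is eventually $0$ if the machine rejects, and eventually $1$ if it accepts.

**(b)** If the machine rejects, every orbit of the second recurrence is eventually $0$. If it accepts, the orbit of the second initial word is not eventually 2-periodic.

*Proof.* See Appendix B. ∎

In the next two theorems, an admissible plant and a rational $\varepsilon\in(0,1)$ are fixed. An instance consists of a rational frequency and a stable proper $\mathcal C_\alpha$ whose FORE loop satisfies the $H_\beta$ condition and $\|\mathcal C_\alpha\mathcal P\|_\infty\le\varepsilon$.

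**Theorem 2** (Two-reset or multiple-reset). Consider instances whose error from rest has only simple zeros and converges exponentially to a $2\pi/\omega$-periodic function. It is PSPACE-hard to distinguish those that eventually have two resets per cycle from those that eventually have six.

*Proof.* Apply Theorem 1(a) and (c) to the recurrence of Lemma 2(a). ∎

Theorem 2 concerns the steady state reached from rest and does not assert that it is unique. The next theorem concerns all initial states.

**Theorem 3** (Existence of the frequency response). It is PSPACE-hard to distinguish the following cases.

1. Every solution eventually has two resets per cycle, and all errors converge exponentially to the same $2\pi/\omega$-periodic function.
2. The response from rest is a solution whose error approaches no $2\pi/\omega$-periodic function.

*Proof.* Apply Theorem 1 to the recurrence of Lemma 2(b). If the machine rejects, every pattern is eventually zero by (b), and (c) gives case 1. If it accepts, (a) and (d) give case 2. ∎

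**Corollary 1.** Unless P = PSPACE, neither of the first two questions in Section 2.3 has a polynomial-time test for these FORE loops. Unless NP = PSPACE, the existence of a frequency response cannot be characterized by certificates of polynomial size that are checkable in polynomial time.

*Proof.* The first claim is immediate. By Theorem 3, such certificates would place the complement of every PSPACE language in NP, and PSPACE is closed under complement. ∎

This covers, for example, linear matrix inequalities constructed in polynomial time with rational solutions of polynomial bit length.

**Remark 2.** A result of [6], as quoted in [7], asserts a periodic steady state under the $H_\beta$ condition, given a zero initial controller state and infinitely many resets without Zeno behaviour. The responses in case 2 meet these hypotheses, so that assertion fails in this generality. We do not use it.

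## 5. The Computability of the Precision

In [7], predictions are refined by including more harmonics. One might hope for some refinement procedure, however slow, that converges to the precision of every stable loop. For the full class (1), there is none.

**Theorem 4** (Precision encodes computation). Fix an admissible plant of relative degree one or two, and rationals $\gamma\in(-1,1)$ and $\varepsilon\in(0,1)$. Take $\mathcal C_\alpha=1$ and $r=\sin t$. There are controllers $\mathcal C_\kappa$ of the form (1), and a computable sequence of rationals $\kappa_i$, with the following properties.

1. The controllers have a fixed order, and their matrices are affine in $\kappa$ with rational coefficients. Each loop satisfies the $H_\beta$ condition.
2. For $\kappa=\kappa_i$, the response from rest has infinitely many resets. They occur at simple zeros of $e$, at least one time unit apart.
3. For $\kappa=\kappa_i$, we have $\mathcal E\le\varepsilon$ if the $i$-th program prints finitely often, and $\mathcal E\ge1/\varepsilon$ otherwise.

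*Proof.* See Appendix C. ∎

**Corollary 2.** No algorithm produces, for each of these loops, a sequence of rational estimates that converges to a number strictly between $\varepsilon\mathcal E$ and $\mathcal E/\varepsilon$.

*Proof.* Comparing the estimates with $1$ would decide in the limit whether a program prints infinitely often. That property is $\Pi^0_2$-complete, whereas properties decidable in the limit are $\Delta^0_2$ [17]. ∎

**Remark 3.** The loops of Theorem 4 are exactly tuned. Their base-linear sensitivity vanishes at the input frequency, and their reset intervals tend to infinity. No uniform margin like that of Theorem 1(a) is claimed.

## 6. Conclusion

For FORE loops with a stable minimum-phase plant, identifying a two-reset response and deciding whether a frequency response exists are both PSPACE-hard. This remains so under the $H_\beta$ condition and with small loop gain. For general controllers with one reset state, the precision is not computable even in the limit.

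These are worst-case results for controllers of high order, and no matching upper bounds are claimed. They leave room for sufficient conditions, and for exact methods for restricted structures such as reset PID controllers.

## Appendix A. Proof of Theorem 1

Scaling the input and the initial state scales the solution, so we work with $r(t)=\sin(\omega t)/\omega$.

### A.1. Construction of the controller

Let $q$ be the relative degree of $\mathcal P$ plus six. The functions $p,\Psi_0,\Psi_2$ below are compactly supported $C^q$ piecewise polynomials with rational data.

Choose $p$, supported in $(\frac12,\infty)$, such that

$$
p''(v)=v-(v-1)^2\quad(|v-1|\le\tfrac14),\qquad p''(v)<v\quad(v>0,\ v\ne1).
$$

To obtain $p''$, multiply $v-(v-1)^2$ by a cutoff supported in $(\frac12,\frac32)$. Then cancel its zeroth and first moments with a function of modulus less than one, spread over a long interval in $(2,\infty)$.

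For $\sigma>0$ put

$$
p_\sigma(u)=\sigma^3p(u/\sigma),\quad D=p_\sigma'',\quad e^\circ(u)=u-D(u),\quad \rho=\int_0^\sigma e^{u-\sigma}e^\circ(u)\,du>0.
$$

Then $e^\circ(u)=(u-\sigma)^2/\sigma$ for $|u-\sigma|\le\sigma/4$, and $e^\circ$ is positive at all $u>0$ other than $\sigma$. Fix a rational $\sigma\in(0,1)$ so small that

$$
|p_\sigma|,|p_\sigma'|\le\tfrac1{16},\qquad \|D+D'\|_1\le\tfrac{\varepsilon}{16},\qquad 4\rho\|D\|_\infty\le\min_{u\ge5\sigma/4}e^\circ(u). \tag{A.1}
$$

The last inequality is achievable because its two sides have orders $\sigma^3$ and $\sigma$.

Choose $\Psi_0,\Psi_2$ supported in $[-\sigma/4,\sigma/4]$, with $\Psi_0(u)=1$ and $\Psi_2(u)=u^2/2$ for $|u|\le\sigma/8$. For a large integer $K$, set

$$
\delta=\frac1{Kn},\qquad \eta=\delta^3,\qquad \omega=\delta^4,\qquad L=\frac\pi\omega,\qquad M=\frac n\omega .
$$

Note that $n\eta=\delta^2/K$. Constants in $O(\cdot)$ depend only on the functions fixed above, and $K$ is chosen large in terms of these constants.

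With $w=\sum w_m$ and $J=\int_{-\infty}^0e^u\Psi_2''(u)\,du$, define

$$
\begin{aligned}
h&=w(1+\sigma-\sigma J)+\rho(\Theta-\tfrac12),\\
B_m(u)&=\eta w_m\Psi_2(u)+\delta^2(1-2\xi^\circ_m)\Psi_0(u-\sigma)\qquad(1\le m\le n),\\
\varphi_*(t)&=p_\sigma(t)-\eta h\Psi_2(t-\sigma)-\sum_{m=1}^n(-1)^mB_m(t-mL).
\end{aligned}
$$

Put $B_m=0$ for $m>n$.

We next compute a function $\varphi$ whose Laplace transform $\Phi$ is stable and belongs to $\mathbb Q(s)$, such that $\varphi^{(i)}(0)=0$ for $i<q$ and

$$
|\varphi^{(i)}(t)-\varphi_*^{(i)}(t)|\le\delta^5e^{-t/M}\qquad(t\ge0,\ 0\le i\le4). \tag{A.2}
$$

The function $e^{2t/M}\varphi_*(t)$ is supported in $(0,2\pi M)$ and has $C^q$ norm $O(1)$. Extend it with period $2\pi M/\delta$. A Fejér mean of degree polynomial in $n$ approximates it in $C^{q-1}$ within $\delta^6$. Round the coefficients to rationals with the same total accuracy, and multiply by $e^{-2t/M}$.

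On the first period, the error is $O(\delta^6)e^{-2t/M}$. Beyond it, the error is $O(e^{-2\pi/\delta})e^{-t/M}$. Finally, subtract $e^{-t}$ times a polynomial with rational coefficients of size $O(\delta^6)$ to cancel the derivatives at zero. This gives (A.2). Every quadrature needs only inverse-polynomial accuracy, so the computation takes polynomial time.

Now set

$$
\mathcal T=s^2\Phi,\qquad \mathcal P_\alpha=\frac{(s+1)\mathcal T}{1-\mathcal T},\qquad \mathcal C_\alpha=\mathcal P_\alpha/\mathcal P .
$$

The kernel in Lemma 1 is then $g=\varphi''$. By (A.1) and (A.2),

$$
\|g+g'\|_1\le\varepsilon/16+O(1/K)\le\varepsilon/8 .
$$

Hence $\mathcal P_\alpha$ is stable with $\|\mathcal P_\alpha\|_\infty\le\varepsilon/7$, and $\mathcal C_\alpha$ is stable and proper. The base-linear loop is stable. The function $H_\beta=1/(s+1+\mathcal P_\alpha)$, obtained for $\beta=0$, is strictly positive real.

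Integration by parts gives $g*r=\varphi+\varphi*r''$. Since $|r''|\le\omega$, the last term is $O(\delta^4)$ in $C^2$. In particular $|g*r|\le1/8$.

### A.2. A bound for every solution

Put $z(t)=\sum_{t_i<t}c_ie^{-(t-t_i)}$ and $x_l=x+z$. Then $\dot x_l=-x_l+e$. At a reset, $z(t_i^+)=x_l(t_i)-e(t_i)$, and between resets $|z|$ does not increase. With $\ell(t)=e^{-t}$, we have

$$
x_l-e=x(0)\ell+(\ell*r-r)-(\ell*y-y),\qquad y=g*r-f-(g+g')*z .
$$

Also $|\ell*r-r|\le1$, because $r(0)=0$ and $|r'|\le1$. Taking suprema on any initial time interval gives

$$
\sup|z|\le|x(0)|+1+2\sup|y|,\qquad \sup|y|\le\sup|f|+\tfrac18+\tfrac18\sup|z| .
$$

Thus $y$ and $z$ are bounded. The same inequalities hold for upper limits, without the terms $x(0)$ and $f$. They give $\limsup|y|\le1/3$.

Consequently $|y|\le1/2$, $|z|\le2$ and $|x|\le|e|+4$ for all large times. From rest, these bounds hold at all times.

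Write $t=kL+\tau$ on $I_k$, and put $e_k(\tau)=(-1)^ke(kL+\tau)$. The *amplitude* of a reset in $I_k$ is $(-1)^kc_i$. Once the bounds above hold, resets occur only for $|\tau|\le1$. The sum of their absolute amplitudes in one half-cycle is at most $|x(kL-1)|+\int_{-1}^1|e_k|=O(1)$.

Let $\mathcal J_k$ be the set of pairs (local time, amplitude) of the resets in $I_k$. From rest, $\dot e\ge1/2$ on $[0,1]$, so $I_0$ contains only the trivial reset at $t=0$. In that case we take $\mathcal J_k=\emptyset$ for $k\le0$.

Equations (3) and (A.2) now give, with the remainder measured in $C^2$,

$$
\begin{aligned}
e_k(\tau)={}&\frac{\sin\omega\tau}{\omega}+B_k(\tau)
+\sum_{(\tau',a')\in\mathcal J_k}a'\big[D(\tau-\tau')-\eta h\Psi_2''(\tau-\tau'-\sigma)\big]\\
&-\sum_{m=1}^n\ \sum_{(\tau',a')\in\mathcal J_{k-m}}a'B_m''(\tau-\tau')+O(\delta^4).
\end{aligned}\tag{A.3}
$$

This holds for all large $k$, and from rest for all $k\ge1$. The estimates from rest are causal. They are therefore valid up to each successive reset, before Zeno behaviour has been excluded.

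### A.3. The resets in one half-cycle

*First estimate.* All terms in (A.3) other than the sinusoid and the $D$ terms sum to $O(\delta)$ in $C^2$. The first zero of $e_k$ is therefore a simple zero $\tau_k=O(\delta)$. Its amplitude is

$$
a_k=\int_{-L/2}^{\tau_k}e^{\tau-\tau_k}e_k(\tau)\,d\tau+O(\delta^4)=-1+O(\delta). \tag{A.4}
$$

Put $u=\tau-\tau_k$. For bounded $u\ge0$, we have $e_k=e^\circ(u)+O(\delta)$ in $C^2$ until time $\sigma/2$ after the next reset. Further zeros with $u\le5\sigma/4$ must thus satisfy $u=\sigma+O(\sqrt\delta)$. There $e_k$ is strictly convex, so there are at most two of them.

If these extra resets occur, the first has amplitude $\rho+O(\sqrt\delta)$ and the second has amplitude $O(\delta)$. The last inequality in (A.1) then keeps $e_k$ bounded away from zero on the rest of the half-cycle.

Each half-cycle therefore has at most three resets, which excludes Zeno behaviour from rest. Set $\xi_k=1$ if there is an extra reset, and $\xi_k=0$ otherwise.

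*Second estimate.* Suppose that each of the preceding $n$ sets $\mathcal J_{k-m}$ is empty or satisfies the first estimate. The $\Psi_0''$ terms in (A.3) then vanish for $\tau\le\sigma/3$, and also on the window $W=\{|\tau-\sigma|\le\sigma/16\}$. It follows that

$$
\tau_k=O(n\eta),\qquad a_k=-1+O(n\eta),
$$

and that on $W$

$$
e_k=\frac{(u-\sigma)^2}{\sigma}+\mathbf 1_{k\le n}\,\delta^2(1-2\xi_k^\circ)+O(\delta^2/K). \tag{A.5}
$$

Any extra resets thus occur at $u=\sigma+O(\delta)$, and their amplitudes sum to $\rho+O(\delta)$. From rest, (A.5) also shows that there are exactly $2\xi_k^\circ$ extra resets for $k\le n$.

*Third estimate.* Suppose that $k>n$ and that the preceding $n$ half-cycles satisfy the second estimate. For $\tau\le\sigma/3$, equation (A.3) becomes

$$
e_k(\tau)=\frac{\sin\omega\tau}{\omega}+\eta w\Psi_2''(\tau)+O(\delta^4).
$$

Together with the integral in (A.4), this yields

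$$
\tau_k=-\eta w+O(\delta^4),\qquad a_k+1=\eta w(J-1)+O(\delta^4).
$$

For $|u-\sigma|\le\delta$, the earlier extra resets contribute $-\eta\rho Y_k+O(n\eta\delta)$, and $n\eta\delta=\eta/K$. Since $D(u)=\sigma+O(\delta)$ there, the choice of $h$ gives

$$
\begin{aligned}
e_k&=e^\circ(u)+\tau_k+(a_k+1)D(u)+\eta h-\eta\rho Y_k+O(\eta/K)\\
&=\frac{(u-\sigma)^2}{\sigma}+\eta\rho\big(\Theta-\tfrac12-Y_k\big)+O(\eta/K).
\end{aligned}
$$

On the rest of $W$, (A.5) gives $e_k\ge\delta^2/2$. As $Y_k$ is an integer,

$$
\min_We_k\ge\eta\rho/4\ \text{ if }Y_k<\Theta,\qquad \min_We_k\le-\eta\rho/4\ \text{ if }Y_k\ge\Theta. \tag{A.6}
$$

In the second case there are exactly two extra resets. Because $e_k''=2/\sigma+O(\delta)$ on $W$, the slopes at these resets have modulus at least a constant times $\sqrt\eta$.

For any solution, the three estimates hold in turn for all large $k$. This proves (b). From rest, the first two hold for $k\ge1$ and the third for $k>n$. They also bound $|e|+|\dot e|$ below by a constant times $\eta$. Restoring the input amplitude multiplies this bound by $\omega$, which proves (a).

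If $e$ approaches a $2L$-periodic function, then $\min_We_{k+2}-\min_We_k\to0$. Together with (A.6), this proves (d).

### A.4. Contraction for equal patterns

Let $e$ and $\bar e$ have patterns that agree from a large index $k_0$ onward. For $k\ge k_0$, let $\Delta_k$ be the sum of the absolute differences between corresponding reset times and amplitudes in $I_k$. Put $\Delta_k=0$ for $k<k_0$.

The free responses and the earlier resets contribute at most $Ce^{-\nu k}$ to $|e_k-\bar e_k|$. Here $0<\nu\le1/(2n)$, and $C$ depends on the two solutions. Define

$$
R_k=\eta\sum_{m=1}^n|w_m|\Delta_{k-m}+\delta^5\sum_{m\ge0}e^{-m/n}\Delta_{k-m}+Ce^{-\nu k}.
$$

Subtract the two equations (3) and use (A.2). For $\tau\le\sigma/3$ we obtain $|e_k-\bar e_k|=O(R_k)$. The first reset times and amplitudes therefore differ by $O(R_k)$. The difference in $x$ inherited from $I_{k-1}$ is multiplied by $O(e^{-L/2})$, so it is absorbed in $R_k$.

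It follows that $|e_k-\bar e_k|=O(R_k)$ on $W$ as well. By convexity and the slope bound, the extra reset times differ by $O(R_k/\sqrt\eta)$. Their amplitudes are integrals of the error, and also involve the $\Psi_0''$ terms. Hence

$$
\Delta_k=O\Big(R_k/\sqrt\eta+\delta^2\sum_{m=1}^n\Delta_{k-m}\Big).
$$

The coefficients of $\Delta_{k-m}$ on the right, weighted by $e^{\nu m}$, sum to $O(n\sqrt\eta)=O(\sqrt\delta)$. This is less than $1/2$ for large $K$. Taking the maximum of $e^{\nu j}\Delta_j$ over $j\le k$ shows that $e^{\nu k}\Delta_k$ is bounded. By (3), $e-\bar e$ decays exponentially.

If the pattern is eventually constant, apply this to $\bar e(t)=-e(t+L)$, which is also the error of a solution. Then $e_k$ converges uniformly at an exponential rate. This proves (c). ∎

## Appendix B. Proof of Lemma 2

### B.1. A threshold network

Consider binary words consisting of a counter, a machine configuration and a flag. The counter has polynomially many bits, and its maximal value exceeds the running time by at least two. Define a map $\Gamma$ by the standard clock-and-restart construction:

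- If the counter is zero, return the zero word.
- If it is positive and not maximal, increment it, perform one machine step and clear the flag. Halting configurations stay fixed.
- If it is maximal and the configuration accepts, return counter $1$, the initial configuration and flag $1$.
- Otherwise, return the zero word.

The start word has counter $1$, the initial configuration and flag $0$. If the machine rejects, every orbit of $\Gamma$ reaches zero, and the start word never raises the flag. If it accepts, the start word raises the flag and never reaches zero.

Since $\Gamma(0)=0$, it has a layered circuit of polynomial size made of delays and of gates $y\vee z$ and $y\wedge\neg z$ with distinct inputs. The disjunction of all input bits serves as the constant one.

We convert this circuit into a network with edge weights $\pm1$. A node is active at the next step exactly when its weighted input is at least three. Represent each input bit and each gate by three nodes. Each gate node receives edges from all three nodes of each of its inputs, with weight $-1$ for a negated input and $+1$ otherwise.

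For each output bit, add nine *copy nodes*, each fed by the three nodes of that bit. Feed each of the three corresponding input nodes from its own three copy nodes.

From any configuration, the nodes of each triple agree after two steps. The network then iterates $\Gamma$ on several interleaved words. If the machine rejects, all activity therefore dies out.

In the network with all edges reversed, activity always dies out. Indeed, a copy node then has only one incoming edge and cannot become active, and every cycle passes through a copy node.

### B.2. Folding a network into a recurrence

Number the nodes $1,\dots,N$ and put

$$
u_v=v+4Nv^2+16N^3v^3,\qquad \mathcal U=\{u_1,\dots,u_N\},\qquad U=u_N,\qquad F=10U.
$$

A sum $u_a+u_b+u_c$ determines the first three power sums of $a,b,c$. It therefore determines the multiset $\{a,b,c\}$. The same holds modulo $F$, and for sums of two terms.

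Assign the weight of each edge $a\to b$ to the lag $F+u_b-u_a$. Distinct edges receive distinct lags. Encode activity of node $v$ at time $l$ by a one at position $lF+u_v$.

Such a one contributes, through the edge $a\to b$, to position $(l+1)F+u_v+u_b-u_a$. There are two possibilities.

- If $u_v+u_b-u_a=u_c$ for some $c$, then $v=a$ and $c=b$, since there are no loops. Each node position thus receives exactly its network input.
- Otherwise $a\notin\{v,b\}$, and the position determines $l$, $a$ and the multiset $\{v,b\}$. It receives at most two contributions.

With threshold three, the recurrence therefore simulates the network. The initial word encodes the start word on the input nodes, ends at position $U$, and is padded with zeros on the left.

### B.3. Part (a)

Let the network have $V$ nodes and $E$ edges. Add $A=6V+2VE$ alarm nodes, each fed by the three input nodes of the flag. Fold the enlarged network and multiply the weights by $2V$. Then add $1$ to the weight of every lag $1,\dots,F$, and take $\Theta=6V$.

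Until an alarm node fires, the added weights contribute at most $V$ and change no decision. If the machine rejects, the orbit is thus eventually zero.

If it accepts, all $A$ alarm nodes fire within $U$ positions. Any additional ones created in this stretch are too recent to act on them through an edge lag. For the next $F-U\ge A$ positions, $Y_k\ge A-2VE=\Theta$. From then on, the preceding $F$ positions always contain at least $A$ ones, so the orbit stays at one.

### B.4. Part (b)

Fold the original network and take $\Theta=3$. Give weight $-E$ to every lag $m\le3F$ whose residue modulo $F$ is not in $\mathcal U-\mathcal U$. These lags do not affect the simulation. If the machine accepts, the orbit has infinitely many ones and infinitely many runs of at least $F-U$ zeros. It is not eventually 2-periodic.

Now suppose that the machine rejects and that some orbit has infinitely many ones. Beyond the initial word, any two ones at distance at most $3F$ differ by an element of $\mathcal U-\mathcal U$ modulo $F$.

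We claim that a set of at least three residues, with all differences in $\mathcal U-\mathcal U$, lies in $c+\mathcal U$ or $c-\mathcal U$ for a unique sign and a unique $c$. Translate the set to contain zero. Each nonzero element is uniquely $u_a-u_b$ with $a\ne b$. For two such elements, the relation

$$
(u_a-u_b)-(u_{a'}-u_{b'})\in\mathcal U-\mathcal U
$$

forces $a=a'$ or $b=b'$, by uniqueness of triple sums. So all the pairs share their first index, or all share their second. Two distinct pairs cannot share both. This proves the claim.

Each late one has at least three predecessors at edge lags, and these have distinct residues. Tracing predecessors backwards shows that every late interval of length $F+U$ contains a one. Every late interval of length $2(F+U)$ therefore contains three ones with distinct residues.

Applying the claim to successive windows of length $3F$ gives the same sign and the same $c$ throughout. For the plus sign, the late ones encode an orbit of the network. For the minus sign, they encode an orbit of the reversed network. Both die out, which is a contradiction.

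All lags, thresholds and total absolute weights are polynomially bounded, so $n$ can be chosen polynomial. ∎

## Appendix C. Proof of Theorem 4

The notation in this appendix is independent of Appendices A and B.

### C.1. The controller

Let $g$ and $b$ have stable Laplace transforms $\hat g,\hat b\in\mathbb Q(s)$, with $g(t)=O(t^2)$ and $b(t)=t+O(t^3)$ at zero. For an integer $\alpha\ge2$, the filters

$$
Q=\frac{1-(s^2+1)\hat b}{\mathcal P},\qquad W=\frac{(s+\alpha)\hat g}{\mathcal P}
$$

are stable and proper. Use the internal model controller

$$
\tilde r=e+\mathcal Pv,\qquad \dot x=\alpha(\tilde r-x),\qquad \dot x_l=\alpha(\tilde r-x_l),\qquad v=Q\tilde r+W(x-x_l),
$$

in which only $x$ is reset.

The difference between the plant state and the model state is autonomous. Hence the closed loop is a cascade of stable systems, and $H_\beta=1/(s+\alpha)$ for $\beta=0$. From rest, $\tilde r=\sin t$ and

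$$
e(t)=b(t)+\sum_{k\ge1}c_kg(t-t_k),\qquad c_k=(1-\gamma)x(t_k), \tag{C.1}
$$

where $t_k$ are the positive reset instants and $t_0=0$. We have $|x|\le1$. Whenever $t_k-t_{k-1}\ge1$,

$$
|x(t_k)-\sin t_k|\le2e^{-\alpha}+1/\alpha\le2/\alpha. \tag{C.2}
$$

Choose $\phi\in\{\pi/2,\pi/4,\pi/6,\dots\}$ with $\sin\phi\le\varepsilon^2/8$, and choose $\alpha\ge8/\sin\phi$.

### C.2. The intended reset intervals

Fix a counter machine [16] that never halts and has an unbounded counter. On input $i$, it executes a marked transition infinitely often exactly when the $i$-th program prints infinitely often.

Following [14], encode state $s$ and counter values $x_j$ as $N=q_s\prod p_j^{x_j}$, using distinct primes. We need all multipliers to be close to one.

A transition multiplies $\prod p_j^{x_j}$ by some $\mu\in\{1,p_j,1/p_j\}$. Subdivide it into $h\ge3$ steps, changing the counter in the last step. Give the old states weight one, and the $l$-th new state weight $\mu^{l/h}$. Add a new initial state of weight $1/1.0005$. By the prime number theorem, distinct primes $q_s>1000$ can be chosen as nearly proportional to these weights as desired.

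Let $D$ be the product of all the primes used. For large $h$, the run is then a sequence of distinct integers satisfying

$$
N_{k+1}=a_{N_k\bmod D}\,N_k,\qquad 0.999\le a_j\le1.001,
$$

and the initial state has the largest multiplier. Put $a_j=1$ on unused residues, and let $\rho_j=a_j/(1+a_j)\in[0.499,0.501]$.

For $0\le j<D$, choose $\theta_j\in\phi\mathbb N$ with $\theta_0\ge5$ and $\theta_{j+1}\ge2\theta_j+5$. Require $\theta_j-\pi$ to be congruent modulo $2\pi$ to

- $\phi$ in the initial state;
- $\pi/2-\phi$ in the first new state of the marked transition;
- $\phi-\pi/2$ in its second new state;
- $0$ otherwise.

Take a large $T\in2\pi\mathbb N$ with $T\ge200\max\theta_j$, and put

$$
\tau(N)=TN+\theta_{N\bmod D},\qquad n_k=\tau(N_k).
$$

Then $n_k\ge1000T$, $n_k\to\infty$, and consecutive ratios lie in $[0.998,1.002]$. Moreover,

$$
n_1+\dots+n_k\equiv k\pi+\phi_k\pmod{2\pi}, \tag{C.3}
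$$

where $\phi_k=\pi/2$ in the first new state of the marked transition, and $\phi_k=\phi$ otherwise.

### C.3. The pulse response

Let $Z_1=\tau(\mathbb Z)$, $Z_2=Z_1+Z_1$ and $Z=Z_1\cup Z_2$. The sets $Z_1$ and $Z_2$ are disjoint and have period $DT$. Points of $Z$ are at distance at least five from each other and from zero. A point of $Z_1$ determines its residue $j$, and a point of $Z_2$ determines its unordered pair of residues $j,j'$.

Write $A\lesssim B$ for $A\le T^CB$, where $C$ is independent of $T$, the input $i$ and the step $k$. Write $A\asymp B$ if this holds in both directions.

The sines and cosines of $2\pi z/(DT)$, for $z\in Z$, lie in a totally real number field of degree $\lesssim1$. Its real embeddings map it densely into a Euclidean space. It therefore contains some $\Lambda\in[1,2]$ whose other conjugates lie in $[100,101]$. Put $E(t)=e^{-\Lambda t}$ and $\lambda=0.24$.

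For $z\in Z_1$, let $\lambda_z=\rho_j$ and $d(z)=E(\rho_j(z+T/4))$. Choose a rational $m_z$, depending only on $j$, within a factor two of $E(\rho_jT/4)$. For $z\in Z_2$, let $\lambda_z=\rho_j\rho_{j'}$, $d(z)=E(\lambda_zz)$ and $m_z=1$. Define

$$
f(t)=E(\lambda t)\prod_{z\in Z\cap[0,DT)}\Big[1-\cos\frac{2\pi(t-z)}{DT}+m_zE((\lambda_z-\lambda)t)\Big].
$$

Let $\operatorname{Tr}f$ be the sum of the functions obtained by applying all field embeddings to $\Lambda$ and to the trigonometric coefficients. Its Laplace transform lies in $\mathbb Q(s)$. Every summand other than $f$ is nonnegative, because $\cos^2+\sin^2=1$ is preserved. These summands and their first two derivatives are $\lesssim e^{-24t}$ in modulus. Set

$$
\begin{aligned}
g&=A(1-e^{-t})^2\operatorname{Tr}f, & g_0&=(1-e^{-t})g+t(1+30t)e^{-30t},\\
y_0&=(1-e^{-t})^3\operatorname{Tr}E(\lambda t), & b&=g_0-\kappa y_0 .
\end{aligned}
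$$

Choose the rational $A\asymp1$ so that $2/\varepsilon\le(1-\gamma)\max g\le4/\varepsilon$. These functions meet the requirements of Section C.1. The filter $Q$ is affine in $\kappa$, which proves property 1.

Let $\kappa_i$ be a computable rational within a factor two of $E((\rho_*-\lambda)n_1)$, where $\rho_*=\max\rho_j$.

At any time, all but at most one of the factors in the product defining $f$ are $\asymp1$. For large $T$, both $g$ and $g_0$ therefore satisfy:

- **(G1)** $|g|,|g''|\lesssim E(\lambda t)$ for $t\ge0$, and $g\gtrsim t^2$ on $[0,1]$.
- **(G2)** $g(t)\gtrsim E(0.26t)$ if $t\ge1$ and $\operatorname{dist}(t,Z_1)\ge1$.
- **(G3)** If $0<z\in Z$ and $|t-z|\le2$, then $g(t)\gtrsim E(\lambda z)(t-z)^2+d(z)$. The reverse bound also holds if $z\ge T$.
- **(G4)** If $T\le z\in Z_1$ and $|t-z|\le E(z/8)$, then $g''(t)\gtrsim E(\lambda z)$.

For (G4), the second derivative of the vanishing cosine factor supplies the stated term. All other terms are smaller by a factor exponential in $T$.

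### C.4. The resets follow the machine

We prove by induction that, for $T$ large enough,

$$
t_k-t_{k-1}=n_k+\delta_k,\qquad |\delta_k|\le E(n_k/8), \tag{C.4}
$$

that $(-1)^{k-1}e>0$ on $(t_{k-1},t_k)$, and that $t_k$ is a simple zero.

Assume this up to index $k\ge0$. Since the $N_j$ are distinct,

$$
\sum_{j\le k}|\delta_j|\le\sum_{N\ge1}E(TN/8)\le\tfrac14\sin\phi .
$$

By (C.2) and (C.3),

$$
\tfrac12\sin\phi_j\le\frac{(-1)^jc_j}{1-\gamma}\le2\sin\phi_j\qquad(1\le j\le k). \tag{C.5}
$$

Regard $g_0$ as a pulse at $t_0$ with $c_0=1$, and read $g_0$ for $g$ in that term below. Put $n=n_{k+1}$. Continuing (C.1) without further resets, write

$$
F(v)=(-1)^ke(t_k+v)=|c_k|g(v)-Y(v).
$$

For $k=0$ we have $Y=\kappa_iy_0$. For $k\ge1$, (G1) and $\kappa_i\lesssim E(\lambda n_1)$ give

$$
\big|Y(v)-|c_{k-1}|g(v+n_k+\delta_k)\big|\lesssim R(v):=E(\lambda v+0.47n). \tag{C.6}
$$

In both cases,

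$$
|Y(v)|,\ |Y''(v)|\lesssim E(\lambda v+0.23n). \tag{C.7}
$$

*No zero away from $Z_1$.* We have $Y(0)=0$ and $Y'(0)\le0$. For $k\ge1$, this follows from the sign of $e$ before $t_k$ and from $g(0)=g'(0)=0$. Thus (G1) and (C.7) give $F>0$ on $(0,1]$. Likewise, (G2) and (C.7) give $F>0$ at every point of $[1,n]$ at distance at least one from $Z_1$.

*Selection of the correct point of $Z_1$.* Let $z=\tau(N)\in(0,n]$ have residue $j$. Put $B(z)=d(z+n_k)$ if $k\ge1$, and $B(z)=\kappa_iE(\lambda z)$ if $k=0$. By (G3), (C.4) and (C.6), for $|v-z|\le1$,

$$
Y(v)\lesssim E(\lambda z+0.23n)(v-z)^2+B(z)+R(z),\qquad Y(z)\ge T^{-C}B(z)-T^CR(z). \tag{C.8}
$$

Since $z\le n$ and $T\le n/1000$, we have $R(z)\le E(0.2n)\,d(z)$. We claim that

$$
B(z)\lesssim E(T/10)\,d(z)\quad(z<n),\qquad d(n)\lesssim E(T/10)\,B(n). \tag{C.9}
$$

For $k\ge1$, let $j'$ be the residue of $N_k$. Then

$$
\frac{d(z)}{B(z)}=E\Big(\rho_j\big[(1-\rho_{j'})(z-a_{j'}n_k)+T/4\big]\Big).
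$$

The quantity $z-a_{j'}n_k$ differs from $T(N-N_{k+1})$ by at most $T/100$. This gives (C.9).

For $k=0$, we have $d(n)/B(n)\asymp E(\rho_*T/4)$. If $z<n$, then

$$
(\rho_*-\lambda)n-(\rho_j-\lambda)z-\rho_jT/4\ge0.259\cdot0.99\,T-0.126\,T>T/10 .
$$

So (C.9) holds in this case too.

By (G3), (C.8) and (C.9), $F$ is positive near every $z<n$, while $F(n)<0$. Its first positive zero $v$ therefore lies in $[n-1,n)$. At this zero, (G3) and (C.8) give

$$
E(\lambda n)(v-n)^2\lesssim B(n)\lesssim E(0.497n).
$$

Hence $(v-n)^2\lesssim E(0.257n)$, which implies $|v-n|\le E(n/8)$ for large $T$.

By (G4) and (C.7), $F$ is convex on $[v,n]$. Since $F(n)<0$, the zero is simple. This completes the induction and proves property 2.

### C.5. The precision

By (C.7), on $[t_k,t_{k+1}]$ the error differs from $c_kg(t-t_k)$ by an amount tending to zero. The lengths of these intervals tend to infinity, so

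$$
\mathcal E=\max g\cdot\limsup_k|c_k| .
$$

If the marked transition occurs finitely often, (C.5) gives $\mathcal E\le8\sin\phi/\varepsilon\le\varepsilon$. Otherwise $\phi_k=\pi/2$ infinitely often, and (C.5) gives $\mathcal E\ge1/\varepsilon$. This proves property 3. ∎
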